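# No Central Map: A Mermin–Wagner Theorem for Softly Balanced Spanning Tree Redistricting on the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of redistricting maps can be summarized by its centroid, which records how often each pair of units shares a district. Esmaeili, Chakrabarti, Grape and Brubach proposed selecting the valid map nearest the centroid and flagging maps far from it. We show that in a large homogeneous state the centroid does not locate districts at all.

Our state is a square grid of unit populations, with $k$ districts of mean size $m$. The ensemble gives each district a weight equal to its number of spanning trees times its population to a fixed integer power $\gamma\ge2$. We prove that as $k,m\to\infty$, at any relative rate, the centroid away from the border becomes invariant under translations on the scale of a district. It follows that every map, including the medoid, has expected distance from the ensemble at least $16/(3\pi^2)-o(1)\approx54\%$ of the trivial upper bound. The proof is a discrete Mermin–Wagner argument. It gives a logarithmic rate and does not cover hard population constraints.

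## 1 Introduction

A redistricting map divides a state into connected districts of nearly equal population. Since the law permits a vast number of maps, analysts judge a proposed map against a random ensemble, often one generated from spanning trees (DeFord, Duchin and Solomon 2021). This usually involves election returns, and it does not say which map to adopt.

Esmaeili et al. (2024) addressed both issues with a distance between maps. The average of the ensemble is its *centroid*, and the valid map closest to the centroid is its *medoid*. They offer the medoid as the most typical map, and distance from the centroid as an election-free outlier score.

The proposal raises a prior question: does an ensemble have an opinion about where the districts go? Their experiments leave room for doubt. All sampled maps stayed far from the centroid. In Pennsylvania, the state with the most districts, their search returned visibly different medoids of almost equal cost.

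The answer is not obvious even on a grid. Compact districts of nearly equal size pack like the cells of a foam. They might form a crystal that the state border holds in place, and that crystal would be a central map. We prove that this does not happen for softly balanced spanning tree ensembles, whatever the fixed strength of the balance condition. Small strains accumulate between the border and the interior until the positions of the districts are lost.

### 1.1 Our Contributions

The following results concern the square grid with unit populations and the ensemble (1) below, for a fixed integer $\gamma\ge2$. Both the number of districts and their mean size tend to infinity.

1. **Translation Invariance:** Away from the border, the centroid is asymptotically unchanged by shifts of any bounded number of district widths (Theorem 5.1).
2. **No Central Map:** Every map is far from the centroid and from a random map, with an explicit constant that does not depend on $\gamma$ (Theorem 5.3).
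3. **Outlier Scores Ignore Placement:** For maps with districts of bounded relative size, sliding districts by a bounded number of widths leaves the outlier score unchanged to leading order (Corollary 5.4).

All proofs are in Appendix A.

## 2 Related Work

The distance, centroid and medoid studied here are those of Esmaeili et al. (2024). Abrishami et al. (2020) gave an earlier distance based on optimal transport. Esmaeili et al. construct a distribution whose medoid cannot be found by sampling. Our result concerns a standard family of distributions, and it applies even if the medoid is known exactly.

That family is due to Charikar et al. (2022). Other work on spanning tree ensembles treats compactness (Procaccia and Tucker-Foltz 2022), sampling (Cannon, Pegden and Tucker-Foltz 2024; Akitaya et al. 2026), and the separation of adjacent units (Chen, Munagala and Sankar 2025). We know of no earlier result on positional order as the number of districts grows.

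The absence of such order in two dimensions is a classical theme (Mermin and Wagner 1966; Mermin 1968). We borrow the comparison of two opposite deformations from Fröhlich and Pfister (1981). Moving nearly touching particles together follows Richthammer (2007), and auxiliary random bonds appear there and in Ioffe, Shlosman and Velenik (2002). Our deletion estimates are in the style of Ruelle (1969). These theorems do not apply directly, because districts fill the plane, lie on a lattice, and interact through a determinant. Bauerschmidt et al. (2021) prove a Mermin–Wagner theorem for random forests, but it concerns an internal symmetry and the absence of infinite trees.

## 3 Problem Set-Up

The state is the $N\times N$ grid $G=(V,E)$, with $n=N^2$ units of population one. A *map* $M=\{V_1,\dots,V_k\}$ is a partition of $V$ into $k$ connected districts. The mean district size is $m=n/k$. Write $\tau(U)$ for the number of spanning trees of the subgraph induced by $U$. For an integer $\gamma\ge2$, the *$\gamma$-biased spanning tree ensemble* is

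$$\Pr[M]=\frac1{Z_k}\prod_{i=1}^k\tau(V_i)\,|V_i|^\gamma. \tag{1}$$

Constants $c,C>0$ may depend on $\gamma$ and change between uses. The notation $o(\cdot)$ refers to $\min(k,m)\to\infty$ with $\gamma$ fixed. Distances between vertices are Euclidean. Put

$$R=\min(k,m)^{1/10}.$$

A vertex is *interior* if its distance from the border is at least $R^2\sqrt m$. All but $o(n)$ vertices are interior.

### 3.1 Distance, Centroid and Medoid

A map has a matrix $A$, with $A(x,y)=1$ if $x$ and $y$ share a district and $A(x,y)=0$ otherwise. With the entrywise Euclidean norm, let $d_2(A,B)=\frac12\|A-B\|^2$. For two maps this is the unweighted distance $d$, the number of pairs joined in one map and separated in the other.

Throughout, $M'$ is a random map from (1), with matrix $A'$. The centroid is $A_c=\mathbb E A'$, and a medoid minimizes $\mathbb E\,d(A,A')$. The decomposition theorem of Esmaeili et al. states that

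$$\mathbb E\,d(A,A')=d_2(A,A_c)+\mathbb E\,d_2(A',A_c). \tag{2}$$

The natural scale for these distances is $P(M)=\frac12\sum_i|V_i|^2\ge nm/2$, which is essentially the number of pairs that $M$ joins. Trivially, $d(A,A')\le P(M)+P(M')$.

## 4 Justification for the Choice of Ensemble

The factor $\tau$ in (1) is the compactness weight behind spanning tree samplers. The factor $|V_i|^\gamma$ favors equal populations, and it continues to do so when there are many districts.

**Proposition 4.1.** *For every $\varepsilon>0$ there is $\gamma_0$ such that the following holds for each fixed integer $\gamma\ge\gamma_0$. If $m\to\infty$ and $k/\log n\to\infty$, then*

$$\limsup\ \mathbb E\,\frac1k\sum_i\Big|\frac{|V_i|}m-1\Big|\le\varepsilon.$$

Our results therefore cover ensembles whose average population deviation is arbitrarily small.

## 5 Main Results

### 5.1 The Centroid Does Not Locate Districts

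**Theorem 5.1.** *Fix an integer $\gamma\ge2$, and let $k,m\ge C$. Let $x$ be interior, and let $X$ be a set of at most $R$ vertices within distance $R^{1/3}\sqrt m$ of $x$. If $v\in\mathbb Z^2$ and $X+v\subseteq V$, then the laws of $(A'(y,z))_{y,z\in X}$ and $(A'(y+v,z+v))_{y,z\in X}$ differ in total variation by at most*

$$\frac{C\,(1+|v|/\sqrt m)}{(\log R)^{1/3}}.$$

*The same bound holds for $|A_c(x+v,y+v)-A_c(x,y)|$ whenever these entries are defined.*

To prove this, we give each district a uniform spanning tree, mark $\gamma$ random vertices in it, and keep the subtree joining the marks. These subtrees behave like rigid particles with room to move. We show that near contacts between them form only small clusters. We then shift each cluster by a slowly varying lattice vector. A determinant inequality shows that this barely changes the distribution.

The same estimates give two further properties of the centroid.

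**Proposition 5.2.** *For $k,m\ge C$ and all $x,y\in V$, we have $A_c(x,y)\le Ce^{-c|x-y|/\sqrt m}$. Moreover, $A_c(x,y)=1-o(1)$ uniformly over adjacent interior vertices.*

### 5.2 Consequences for the Medoid

**Theorem 5.3.** *Fix an integer $\gamma\ge2$. Uniformly over all maps $M$, with matrix $A$,*

$$d_2(A,A_c)\ge\Big(\frac{16}{3\pi^2}-o(1)\Big)P(M)$$

*and*

$$\mathbb E\,d(A,A')\ge\Big(\frac{16}{3\pi^2}-o(1)\Big)\big(P(M)+\mathbb E P(M')\big).$$

When populations are nearly equal, this says that a random map keeps on average at most about 46% of the pairs that the medoid joins. Since the bound covers every map, it also holds when the medoid must meet further legal requirements.

### 5.3 Consequences for Outlier Detection

**Corollary 5.4.** *Fix $\gamma$ and $H$. Let $M_1,M_2$ be maps whose districts have at most $Hm$ units. Suppose that all but $o(k)$ districts of $M_2$ are translates of distinct districts of $M_1$, by vectors of length at most $H\sqrt m$. Then the two maps' distances from the centroid differ by $o(nm)$, and so do their medoid costs.*

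Both quantities are $\Omega(nm)$ by Theorem 5.3. Sliding districts can change who votes together, but the outlier score does not register it at leading order.

## 6 Conclusion

Softly balanced spanning tree ensembles on a large square grid have no central map. Three limitations remain. The convergence is too slow to give numerical conclusions for an actual state. Real states also have cities and bottlenecks that may fix districts in place. Finally, the constants depend on $\gamma$, so exact balance and hard population windows remain open.

## Appendix A: Omitted Proofs

Assume throughout that $k$ and $m$ are large. A *walk* is the continuous-time random walk that crosses each edge of $G$ at rate one. It is a folded copy of the walk on $\mathbb Z^2$. Write $\zeta_S$ for its hitting time of $S$. We use the following standard estimates (see Lawler and Limic 2010, Chapters 2 and 6).

- **(W1)** Let $1\le r\le N$. Transition probabilities at time $r^2$ are at most $C/r^2$. Between points of a rectangle with sides at most $2r$ they are at least $c/r^2$, even if the walk must stay within distance $r$ of the rectangle. The walk moves distance $r$ by time $\varepsilon r^2$ with probability at most $C\varepsilon$. For $r\le N/4$, the time needed to move distance $r$ has second moment at most $Cr^4$.
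- **(W2)** Let $K$ be connected, with $1\le r_1\le1+\operatorname{diam}K$ and $r_1\le r_2\le2N$. A walk starting within distance $r_2$ of $K$ hits $K$ by time $r_2^2$, without moving distance $3r_2$, with probability at least $c/\log(2r_2/r_1)$.
- **(W3, Beurling)** Let $K$ be connected with diameter at least $r_2$. A walk starting within distance $r_1\ge1$ of $K$ moves distance $r_2$ before hitting $K$ with probability at most $C\sqrt{r_1/r_2}$.
- **(W4)** Let $h$ be discrete harmonic on a ball of radius $r$, with root mean square $a$ there. On the concentric ball of half the radius, $|h|\le Ca$ and the differences of $h$ are at most $Ca/r$.

### A.1 Spines

Let $\Delta$ be the graph Laplacian. For nonempty $S\subseteq V$, put $W(S)=\det\Delta_{V\setminus S}$. This counts the spanning forests rooted at $S$. Wilson's algorithm (Wilson 1996) samples such a forest uniformly, by attaching loop-erased walks from the vertices in any order.

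The number $Z_j$ counts spanning forests with $j$ trees, each carrying an ordered list of $\gamma$ marks, with repetitions allowed. The *spine* of a tree is the smallest subtree containing its marks, together with those marks. The *skeleton* is the set of spines, and $S$ denotes its vertex set.

A collection of $j$ disjoint spines has probability $W(S)/Z_j$. We write $\Pr_j$ and $\mathbb E_j$ for this law. Given the skeleton, the rest of the forest is generated by Wilson's algorithm rooted at $S$, with no further conditioning.

**Lemma 1.** *For a spine $T$ disjoint from $S\ne\emptyset$, let $\nu_S(T)=W(S\cup T)/W(S)$. The following procedure generates the measure $\nu_S$.*

1. *Choose $x_2,\dots,x_\gamma$ by counting measure and $t>0$ by Lebesgue measure.*
2. *Run a walk from $x_2$ for time $t$, call its endpoint $x_1$, and erase its loops.*
3. *From $x_3,\dots,x_\gamma$ in turn, run a walk until it hits the current tree, and attach its loop erasure.*
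4. *Discard the outcome if any of these walks met $S$.*

*Proof.* By Cramer's rule, $W(S\cup\{v\})/W(S)$ is the expected time that a walk from $v$ spends at $v$ before $\zeta_S$. Decompose each walk at its last visits to the successive vertices of its loop erasure. The mass of $T$ is then a product of such factors, one per vertex, with the earlier vertices added to $S$. The product telescopes. ∎

Counting gives the *deletion formula*. For $f\ge0$, with a sum over ordered tuples of distinct spines,

$$\mathbb E_k\sum f(T_1,\dots,T_i;\text{other spines})=\frac{Z_{k-i}}{Z_k}\,\mathbb E_{k-i}\int f\;\nu_S(dT_1)\,\nu_{S\cup T_1}(dT_2)\cdots. \tag{3}$$

For a large integer $\ell\le N$, tile $V$ by rectangles with sides in $[\ell,2\ell]$, called *cells*. A cell $Q$ is *guarded* if a walk from a uniform point of $Q$ has probability at least $p_0$ of hitting $S$ by time $\ell^2$ while staying within distance $\ell$ of $Q$. Here $p_0=p_0(\gamma)\le1/8$ is a sufficiently small constant.

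Being guarded is increasing in $S$. By (W2), a connected subset of $S$ that meets $Q$ and has diameter at least $t\ell$ guards $Q$, provided $t\le1$ and $p_0\le ct^2$. By (W1), a walk from any point of a guarded cell has probability at least $c$ of hitting $S$ by time $2\ell^2$ while staying within distance $\ell$ of the cell.

**Lemma 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $S\neq\emptyset$ be random, and let $L(S)$ be one plus the largest diameter of a connected subset of $S$. Suppose that*

- *(H1) any given $b$ cells are all unguarded with probability at most $\varepsilon_0^b$;*
- *(H2) $\Pr[L(S)<t\ell]\le C_0t$ for all $t>0$.*

*Run $J$ independent walks from fixed vertices until they hit $S$, at times $\zeta^1,\dots,\zeta^J$. Let $\mathcal A$ be the set of cells that they visit. Then for $0\le i\le J$, with constants also depending on $C_0$,*

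$$\mathbb E[\zeta^1\cdots\zeta^i;\ |\mathcal A|=s]\le\ell^{2i}\,(C(s+J))^{CJ}e^{-cs}.$$

*Proof.* Every component of $\mathcal A$ contains a starting cell, so there are at most $C^{s+J}$ possible sets of size $s$, with $C$ absolute. For small $\varepsilon_0$, (H1) shows that each of them has at least $s/2$ guarded cells, except with probability $C^Je^{-s}$.

Fix $S$ and run the walks in turn. Begin a trial whenever a walk is in a guarded cell farther than $10\ell$ from all earlier trial cells. The trial succeeds if the walk hits $S$ before leaving the $\ell$-neighborhood of that cell. Each trial succeeds with conditional probability at least $c$, and at most $J$ trials succeed. Visiting $s/2$ guarded cells requires $cs$ trials. Hence $\Pr[|\mathcal A|=s]\le C^Je^{-cs}$.

On this event each walk stays within distance $4s\ell$ of its start. If $4s\ell<N/4$, its lifetime is at most an exit time with second moment $O(s^4\ell^4)$. Otherwise (W2) gives

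$$\mathbb E[\zeta_S^2\mid S]\le C(s\ell)^4\log^2(Cs\ell/L(S)).$$

By (H2), the $2i$-th moment of this logarithm is at most $(C(s+i))^{2i}$. In either case, conditional independence and Cauchy–Schwarz finish the proof. ∎

For $j\le2k$ and $\ell=O(\sqrt m)$, the skeleton under $\Pr_j$ satisfies (H2). Indeed, the largest tree has at least $m/2$ vertices, and its marks are independent and uniform.

### A.2 The Cost of Adding a District

**Lemma 3.** *For $k/2\le j\le2k$, we have $cm^\gamma\le Z_j/Z_{j-1}\le Cm^\gamma$.*

*Proof.* Let $Y(a)$ count the forests with $j$ trees in which one distinguished tree $D$ has two marks and at most $a$ vertices, while the others have $\gamma$ marks. We first show that

$$Y(a)\le Cna\,Z_{j-1}\qquad\text{for }C\le a\le4m. \tag{4}$$

Put $r=\lceil\log_2(1/\varepsilon_0)\rceil$ and $\ell=\lceil\sqrt{2ra}\rceil$. Choose $r$ independent uniform points in each cell. Any fixed $D$ with $|D|\le a$ misses all these points with probability at least $1/2$.

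To count forests in which $D$ misses them, first choose the skeleton $S$ of the other trees. Next choose the branches from the points to $S$, obtaining a set $S^+$. Then choose the path between the marks of $D$, and finally the remaining edges. Wilson's algorithm and Lemma 1 with two marks give

$$Y(a)\le2Z_{j-1}\,\mathbb E\sum_x\mathbb E_x\zeta_{S^+},$$

where $S$ has law $\Pr_{j-1}$ and the branches are loop-erased walks.

We check (H1) for $S^+$. Consider a walk from a uniform point $x$ of a cell that is currently unguarded. For a small absolute $s_0$, with probability at least $3/4$ it survives until time $s_0\ell^2$ without moving distance $\ell$. Its position $y$ at that time takes one of $O(\ell^2)$ values near the cell, each with probability at most $C/\ell^2$. So the probability that it survives in this way and later ends within distance $t\ell$ of $x$ is at most

$$C\ell^{-4}\sum_y\sum_x\Pr_y[\text{the walk ends within }t\ell\text{ of }x]\le C(t+1/\ell)^2.$$

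This is at most $1/4$ for a small absolute $t$. Each branch therefore guards its cell with conditional probability at least $1/2$, which gives (H1). Lemma 2 now yields $\mathbb E\,\mathbb E_x\zeta_{S^+}\le C\ell^2$ and proves (4).

At least half of the $j$ trees have at most $4m$ vertices. Thus $(j/2)Z_j\le(4m)^{\gamma-2}Y(4m)$, and the upper bound follows.

For the lower bound, sample a marked forest with $j-1$ trees and a uniform vertex $x$. Choose a vertex $o$ of the tree of $x$, depending only on that tree, whose removal leaves components of at most half its size. With probability at least $1/2$ this tree has at least $m/4$ vertices. Given that, $|x-o|\ge\sqrt m/10$ with probability at least $1/2$.

With further probability at least $2^{-\gamma}$, no mark lies in the component containing $x$. The path from $x$ to $S$ then visits $o$. This path is a loop-erased walk, so (W1) gives

$$Y(\infty)=Z_{j-1}\,\mathbb E_{j-1}\sum_x\mathbb E_x\zeta_S\ge cnm\,Z_{j-1}.$$

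By (4), $Y(\eta m)\le Y(\infty)/2$ for a small constant $\eta$. Hence $jZ_j\ge(\eta m)^{\gamma-2}Y(\infty)/2$, as required. ∎

**Lemma 4.** *Let $\ell=\lceil a\sqrt m\rceil$ for a sufficiently large constant $a$. For $k/2\le j\le k$, the skeleton under $\Pr_j$ satisfies (H1).*

*Proof.* Consider Lemma 1 with starting points uniform in a cell $Q$ and $t$ uniform in $[0,\ell^2]$, at first ignoring $S$. By (W1) and (W2), with probability at least some $c_1(\gamma)>0$ all walks finish inside $Q$ by time $\ell^2$ without leaving it, and the spine has diameter at least $\ell/10$.

If $Q$ is unguarded, avoiding $S$ reduces this probability by at most $\gamma p_0\le c_1/2$. These spines therefore have mass at least $c\ell^{2\gamma}$, regardless of spines inserted in other cells.

Insert one such spine in each of $b$ given unguarded cells. The operation is injective, because an unguarded cell meets no spine of diameter at least $\ell/10$. The probability that all $b$ cells are unguarded is thus at most

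$$(c\ell^{2\gamma})^{-b}Z_{j+b}/Z_j\le(Ca^{-2\gamma})^b.$$

Lemma 3 applies here because there are at most $k$ cells. ∎

We keep this value of $\ell$ from now on.

### A.3 Near Contacts Form Small Clusters

Tile the plane by squares of side $\Lambda\ell$, called *blocks*. Blocks are *separated* if their pairwise distances are at least $100\Lambda\ell$. A spine is *long* if its diameter is at least $\Lambda\ell$.

**Lemma 5.** *Let $q\le k/2$ and $\Lambda\ge C\log(2q)$. The probability that $q$ given separated blocks all meet long spines is at most $e^{-c\Lambda q}$.*

*Proof.* On this event there are $i\le q$ spines, each meeting one of the blocks, that together meet at least $c\Lambda q$ cells. Apply (3) and Lemma 1. For an upper bound, let the $J=i(\gamma-1)$ walks run until they hit the remaining skeleton. Each of the $i$ time integrals is then at most a lifetime.

Suppose that the walks visit $s\ge c\Lambda q$ cells. Every starting point lies within distance $Cs\ell$ of a given block, leaving at most $(Cs^3\ell^2)^J$ choices. By Lemmas 2–4, the probability is at most

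$$\sum_{i\le q}\sum_{s\ge c\Lambda q}(Cm^{-\gamma})^i\ell^{2J+2i}(Cs)^{Cq}e^{-cs}.$$

Here $\ell^{2J+2i}\le(Cm^\gamma)^i$. The assumption on $\Lambda$ gives $(Cs)^{Cq}\le e^{cs/2}$ throughout the sum. ∎

Now set

$$\Lambda=(\log\log R)^2,\qquad\theta=\Lambda^{-4\gamma-4},\qquad\rho=\theta^\gamma\ell/2.$$

Join two spines if their distance is at most $2\rho$, and call the resulting classes *contact components*. A spine is *flawed* if its diameter is less than $\theta\ell$, or if it is within distance $2\rho$ of another spine of diameter at least $\theta\ell$.

**Lemma 6.** *Let $B$ be a block at distance at least $R\ell$ from the border. It meets a flawed spine with probability $o(1)$. For $1\le q\le10\log R$, the probability that a contact component within distance $3\rho$ of $B$ has diameter above $Cq\Lambda\ell$ is at most $e^{-q}$.*

*Proof.* Call a block *bad* in each of three cases:

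1. It meets a long spine.
2. The block ten places to its right contains no guarded cell.
3. Case 2 fails, and it meets a flawed spine that is not long.

We claim that $q=O(\log R)$ separated blocks near $B$ all fall under a given case with probability at most $(C/\Lambda)^q$. Lemmas 5 and 4 prove this for cases 1 and 2.

For case 3, delete one witnessing spine per block and use (3). Separation ensures that the guarded cells and the spines responsible for the flaws remain. All marks of a deleted spine lie in a ball $\mathcal N$ of radius $3\Lambda\ell$ around its block.

From any point of $\mathcal N$, a walk hits the remaining skeleton within time $C\Lambda^2\ell^2$ with probability at least $c/\log\Lambda$. This follows from (W2) and the guarded cell. During such a period, (W1) bounds the expected time in a ball of radius $r\le3\Lambda\ell$ by $Cr^2\log(C\Lambda\ell/r)$. By the strong Markov property, the total expected time before absorption is at most $C\Lambda^3\ell^2$ in $\mathcal N$. It is at most $C\theta\ell^2$ in the part of $\mathcal N$ within distance $\theta\ell$ of the start.

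The second bound handles spines of diameter below $\theta\ell$. For the other kind of flaw, let $K$ be the union of the remaining spines of diameter at least $\theta\ell$. Let $i\ge2$ be the first index for which the tree joining $x_1,\dots,x_i$ comes within distance $\theta^i\ell$ of $K$.

- If $i=2$, the first walk comes within distance $\theta^2\ell$ of $K$. By (W1) and (W3), its expected time in $\mathcal N$ after that visit is at most $C\theta^2\ell^2+C\sqrt\theta\,\Lambda^3\ell^2$.
- If $i>2$, the walk from $x_i$ comes within distance $\theta^i\ell$ of $K$. To reach the current tree it must then move distance $\theta^{i-1}\ell/2$ while avoiding $K$. By (W3), this has probability at most $C\sqrt\theta$.

Summing over starting points, each deleted spine contributes a factor of at most

$$Cm^{-\gamma}(\Lambda^2\ell^2)^{\gamma-1}\sqrt\theta\,\Lambda^3\ell^2\le C/\Lambda.$$

This proves the claim. Consequently $q$ separated blocks are all bad with probability at most $(C\Lambda^{-1/3})^q$. Every block meeting a flawed spine is bad, which gives the first assertion.

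Of two spines in contact, at least one is flawed. Hence every point of a contact component of diameter at least $\Lambda\ell$ is within distance $2\Lambda\ell$ of a bad block.

Suppose that the diameter exceeds $Cq\Lambda\ell$. Take a maximal $110\Lambda\ell$-separated subset of the component and choose a nearby bad block for each point. Among these are $q$ separated bad blocks connected to $B$ by steps of length $O(\Lambda\ell)$. There are at most $C^q$ such sets, so a union bound completes the proof. ∎

### A.4 A Determinant Inequality

The next lemma shows that opposite deformations cancel to first order.

**Lemma 7.** *Let $r\ge C$. Let $\mathbb D$ be a disc of radius at least $r$ and area $|\mathbb D|\le cr^3$, whose $2r$-neighborhood lies in the grid. Let $w_\pm:\mathbb R^2\to\mathbb R$ be smooth and supported in $\mathbb D$, with $|\nabla w_\pm|\le c$ and $|\nabla^2w_\pm|\le1/r$. Suppose that each is a constant integer on the ball of radius $r$ around every point of $S$. Put $\phi_\pm(x)=x+w_\pm(x)e_1$. Then*

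$$\log\frac{W(\phi_+S)\,W(\phi_-S)}{W(S)^2}\ge-\frac C{r^2}\int\Big(|\nabla w_+|^2+|\nabla w_-|^2+|\nabla(w_++w_-)|\Big)-\frac{C|\mathbb D|}{r^3}.$$

*Proof.* Let $\mathcal E(F)=\langle F,\Delta F\rangle$. Let $\mathcal H$ be the space of functions harmonic off $S$, modulo constants, with squared norm $\mathcal E$. The operator $\Delta$ identifies $\mathcal H$ with the signed measures $\mu$ on $S$ of total mass zero. Traces and norms of quadratic forms below refer to $\mathcal H$.

Fix $o\in S$. By Jacobi's minor identity, $W(S)/\tau(V)$ is the determinant of the form $\langle\mu,\Delta^{-1}\mu\rangle$ in the basis $\delta_x-\delta_o$, $x\in S\setminus\{o\}$.

Let $\tilde F$ be the bilinear interpolation of $F\in\mathcal H$, and put $F^\pm=\tilde F\circ\phi_\pm^{-1}$ on $V$. Let $\mu_\pm$ be the image of $\mu=\Delta F$ under $\phi_\pm$. The variational formula for the inverse gives

$$\langle\mu_\pm,\Delta^{-1}\mu_\pm\rangle\ge2\langle\mu_\pm,F^\pm\rangle-\mathcal E(F^\pm)=\mathcal E(F)-B_\pm(F),$$

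where $B_\pm(F)=\mathcal E(F^\pm)-\mathcal E(F)$. If $\|B_\pm\|\le1/2$, it follows that

$$\log\frac{W(\phi_\pm S)}{W(S)}\ge\log\det(I-B_\pm)\ge-\operatorname{tr}B_\pm-\|B_\pm\|_{\rm HS}^2. \tag{5}$$

Let $\Gamma\subseteq\mathbb D$ be the set where $w_+$ or $w_-$ is not locally a constant integer. Its distance from $S$ is at least $r$. For an edge $e$ within distance $0.9r$ of $\Gamma$, applying (W4) to the differences of $F$ gives $|\nabla_eF|^2\le Cr^{-2}\mathcal E(F)$. Since this form has rank one,

$$\operatorname{tr}\big(F\mapsto|\nabla_eF|^2\big)\le Cr^{-2}. \tag{6}$$

Choose a $C/r$-Lipschitz cutoff $\chi$ that equals one within distance $r/4$ of $\Gamma$ and vanishes beyond distance $r/2$. Split the sum $\mathcal E(F)$ with weights $\chi$ and $1-\chi$, evaluated at the left or lower endpoint of each edge. Split $\mathcal E(F^\pm)$ in the same way using $\chi\circ\phi_\pm^{-1}$. The parts with weight $1-\chi$ agree exactly, since $\phi_\pm$ is locally a lattice translation there.

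For $x$ near the support of $\chi$, let $\mathcal E_x$ be $r^{-2}$ times the energy of $F$ within distance $r/3$ of $x$. By (W4), at bounded distance from $x$ the first differences of $F$ are $O(\sqrt{\mathcal E_x})$ and its second differences are $O(\sqrt{\mathcal E_x}/r)$. The derivative of $\phi_\pm$ varies there by $O(1/r)$. Replacing the two edge terms at a vertex by the integral over its unit square therefore causes an error $O(\mathcal E_x/r)$.

After changing variables, we obtain

$$B_\pm(F)=\int\langle(a_\pm-I)\nabla\tilde F,\nabla\tilde F\rangle+B'_\pm(F),\qquad a_\pm=\det(D\phi_\pm)\,D\phi_\pm^{-1}D\phi_\pm^{-\top}.$$

Here $|B'_\pm(F)|\le Cr^{-1}\sum_e|\nabla_eF|^2$, summed over edges within distance $0.9r$ of $\Gamma$. By (6), $B'_\pm$ has trace norm at most $C|\mathbb D|r^{-3}$.

Call the integral form $B^0_\pm$. The matrix $a_\pm-I$ vanishes off $\Gamma$ and equals a fixed linear function of $\nabla w_\pm$ plus $O(|\nabla w_\pm|^2)$. The operator $F\mapsto\nabla\tilde F$ is bounded from $\mathcal H$ to $L^2$, so $\|B_\pm\|\le1/2$ for small $c$.

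For an orthonormal basis $(F_\alpha)$ of $\mathcal H$, (6) gives $\sum_\alpha|\nabla\tilde F_\alpha|^2\le Cr^{-2}$ on $\Gamma$. Hence

$$\|B^0_\pm\|_{\rm HS}^2\le C\sum_\alpha\int|(a_\pm-I)\nabla\tilde F_\alpha|^2\le\frac C{r^2}\int|\nabla w_\pm|^2$$

and

$$\operatorname{tr}(B^0_++B^0_-)\le\frac C{r^2}\int|a_++a_--2I|.$$

Adding the two inequalities (5) proves the lemma. ∎

### A.5 Proof of Theorem 5.1

We may assume $|v|\le R\sqrt m$, since otherwise the bound is trivial. Write $v$ as a sum of $O(1+|v|/\sqrt m)$ axis-parallel steps of length at most $\ell$. By symmetry, it suffices to treat a shift $he_1$, with $h$ an integer and $|h|\le\ell$, around a center $x_0$ at distance at least $10R\ell$ from the border.

**Step 1: Clusters.** Join spines at distance less than $\rho$, and call the classes *clumps*. For an ordered pair $(\beta,\beta')$ of distinct clumps, define its clearance

$$\lambda=\inf\{t>0:\operatorname{dist}(\beta+te_1,\beta')<\rho\}\in[0,\infty].$$

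Independently for each ordered pair, leave it untied with probability

$$g(\lambda)=\sin^2\Big(\frac{\pi\min(\lambda,\rho)}{2\rho}\Big),$$

and tie it otherwise. The components of the ties are *clusters*. Every cluster lies in one contact component.

Give each cluster an independent uniform $\xi\in[0,1)$. Its *anchor* is $p+\xi e_1$, where $p$ is its lexicographically first vertex. Let $\omega$ be the resulting configuration. Its density $\pi$ is $W(S)/Z_k$ times the probability of its ties. We extend $\pi$ by zero to all finite collections of clusters placed in $\mathbb Z^2$.

**Step 2: Two deformations.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Put

$$u(x)=h\,\psi\Big(\frac{\log(|x-x_0|/\ell)}{\log R}\Big).$$

Let $\Phi_\pm$ move each anchor $z$ to $z\pm u(z)e_1$. The cluster and its ties move rigidly by the integer $s^\pm=\lfloor\xi\pm u(z)\rfloor$, and the fractional part becomes the new $\xi$. Note that $|s^++s^-|\le1$.

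Since $|\partial_1u|<1$, both maps are bijections. Therefore

$$\pi_\pm(\omega)=\pi(\Phi_\pm\omega)\prod_{\text{anchors }z}(1\pm\partial_1u(z))$$

are probability densities. We will bound $\log(\pi_+\pi_-/\pi^2)$ from below.

Let $\mathbb D$ be the disc of radius $3R\ell$ around $x_0$. For $x\in\mathbb D$, let $\Xi(x)$ be $\ell$ plus the largest diameter of a contact component within distance $3\rho$ of the block of $x$. Let $\mathcal G$ be the event that $\Xi\le C\Lambda\ell\log R$ throughout $\mathbb D$. Lemma 6 gives

$$\Pr[\mathcal G^c]\le1/R,\qquad\mathbb E[\Xi(x)^2;\mathcal G]\le C\Lambda^2\ell^2.$$

Define $b(x)=\ell/(|x-x_0|\log R)$ when $\sqrt R\,\ell/2\le|x-x_0|\le2R\ell$, and $b(x)=0$ otherwise. Then $\int b^2\le C\ell^2/\log R$. Put $\sigma(x)=1+b(x)\Xi(x)$, which depends only on the skeleton.

On $\mathcal G$ we have $\sigma=o(\rho)$ uniformly, and every cluster within distance $3\rho$ of $x\in\mathbb D$ satisfies

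$$|s^\pm\mp u(x)|\le C\sigma(x). \tag{7}$$

Since $\ell\ge R^5$ and $\ell/\rho=\Lambda^{O(1)}$,

$$\mathbb E\Big[\rho^{-4}\int_{\mathbb D}\sigma^2;\mathcal G\Big]+\frac{|\mathbb D|}{\rho^3}\le\frac{\Lambda^C}{\log R}. \tag{8}$$

**Step 3: The three costs.** Work on $\mathcal G$.

*Determinant.* For each cluster $K$, choose a smooth cutoff $\chi_K$ that equals one within distance $\rho/8$ of $K$ and vanishes beyond distance $\rho/4$. Its first and second derivatives can be taken $O(\rho^{-1})$ and $O(\rho^{-2})$. The supports are disjoint. Set

$$w_\pm=\pm u+\sum_K\chi_K\,(s_K^\pm\mp u).$$

These functions vanish beyond distance $2R\ell$ from $x_0$. By (7),

$$|\nabla w_\pm|\le C\sigma/\rho,\qquad|\nabla^2w_\pm|\le C\sigma/\rho^2,\qquad|\nabla(w_++w_-)|\le C/\rho.$$

Lemma 7 applies with $r=\rho/8$. The expected loss from the determinants is at most a constant times (8).

*Jacobian.* The anchors are $(\rho-1)$-separated. Hence

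$$-\sum_z\log\big(1-(\partial_1u(z))^2\big)\le C\rho^{-2}\int b^2\le\Lambda^C/\log R.$$

*Ties.* Factors within a cluster do not change. Consider an ordered pair of clumps in different clusters, with clearance $\lambda$ and relative shifts $t^\pm$. Declare its cost infinite unless $|t^\pm|<\lambda/2$. If no cost is infinite, the deformations preserve the clumps and change this clearance to $\lambda-t^\pm$.

The functions $w_\pm$ are $o(1)$-Lipschitz, so $|t^\pm|\le(\lambda+\rho)/10$. Pairs with $\lambda\ge2\rho$ thus have no cost.

For any other pair, let $x$ be a point of the first clump nearest the second. If $x\notin\mathbb D$, neither clump moves. Otherwise $|t^\pm|\le C\sigma(x)$ and $|t^++t^-|\le2$. When the cost is finite, Taylor's theorem gives

$$\log\frac{g(\lambda)^2}{g(\lambda-t^+)\,g(\lambda-t^-)}\le C\Big(\frac1\lambda+\frac{\sigma(x)^2}{\lambda^2}\Big).$$

The right side also bounds an infinite cost truncated at one, since then $\lambda\le C\sigma(x)$.

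Given the skeleton, the pair is untied with probability $g(\lambda)\le C\lambda^2/\rho^2$. Its expected truncated cost is therefore at most $C(1/\rho+\sigma(x)^2/\rho^2)$. Clumps are $\rho$-separated, so only $O(1)$ such pairs have $x$ in a given square of side $\rho$. Summing over these squares gives the bound in (8) again.

**Step 4: Comparison of the laws.** For nonnegative costs $y_i$, we have $e^{-\sum y_i/2}\ge1-\sum\min(1,y_i)$. Thus

$$\int\min\big(\pi,\sqrt{\pi_+\pi_-}\big)\ge1-\varepsilon,\qquad\varepsilon=\Lambda^C/\log R.$$

By Cauchy–Schwarz, $\pi_+$ and $\pi_-$ are within total variation $\sqrt{2\varepsilon}$. By the arithmetic–geometric mean inequality, their average is within $\varepsilon$ of $\pi$. So $\pi_+$ is within $2\sqrt\varepsilon$ of $\pi$. Applying $\Phi_+$ shows that the laws of $\omega$ and $\Phi_+\omega$ are within $2\sqrt\varepsilon\le C(\log R)^{-1/3}$.

On $\mathcal G$, the skeleton of $\Phi_+\omega$ within distance $\sqrt R\,\ell/2$ of $x_0+he_1$ is an exact translate of the skeleton of $\omega$ near $x_0$. This includes which vertices share a spine.

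Run Wilson's algorithm from $X$ in $\omega$ and from $X+he_1$ in $\Phi_+\omega$, using translated walks. The induced partitions agree unless a walk leaves this ball. By Lemma 2, that has probability at most $CRe^{-c\sqrt R}$. This proves the first assertion.

For the centroid, take $X=\{x,y\}$ when $|x-y|\le R^{1/3}\sqrt m$. For more distant pairs, use the decay bound of Proposition 5.2, which is proved independently below. ∎

### A.6 The Remaining Proofs

**Proof of Proposition 5.2.** Suppose that $x$ and $y$ share a district, and put $r=|x-y|/3$. Either one of their paths to the skeleton travels distance $r$, or a spine of diameter at least $r$ comes within distance $r$ of $x$. Lemma 2 bounds the first probability by $Ce^{-cr/\ell}$. For $r\ge C\ell$, Lemma 5 with $q=1$ and block side $r$ bounds the second in the same way.

Now let $x,y$ be adjacent and interior. By Lemma 6, with probability $1-o(1)$ the ball of radius $\rho$ around $x$ meets at most one spine, and any such spine has diameter at least $\theta\ell$. If $\operatorname{dist}(x,S)\le\sqrt\rho$, then (W3) shows that both vertices attach to this spine with probability $1-o(1)$.

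Otherwise, generate the branch from $x$ first. Its diameter is at least $\sqrt\rho$. By (W3), the walk from $y$ hits it before reaching $S$ with probability $1-o(1)$. ∎

**Proof of Theorem 5.3.** The Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) says that $\iint f(x)g(x-y)h(y)$, for nonnegative functions, does not decrease under symmetric decreasing rearrangement. Combined with Cauchy–Schwarz, it gives, for a planar set $U$ and $K\ge0$,

$$\iint_{U\times U}K(y-x)\le\sqrt\kappa\,|U|^{3/2}\|K\|_2. \tag{9}$$

Here $\kappa$ is the squared $L^2$ norm of the autocorrelation of a disc of area one. Two unit discs at distance $2\cos(s/2)$ overlap in area $s-\sin s$, so

$$\kappa=\frac2{\pi^2}\int_0^\pi(s-\sin s)^2\sin s\,ds=1-\frac{16}{3\pi^2}.$$

We claim that, uniformly over maps,

$$\langle A,A_c\rangle\le\sqrt\kappa\,\|A\|\,\|A_c\|+o(nm). \tag{10}$$

Fix a large $H$, and tile the plane by squares of side $L=\lceil H\sqrt m\rceil$. Keep the tiles $Q$ whose $3L$-neighborhoods consist of interior vertices. By Proposition 5.2, pairs that do not lie in a common retained tile contribute at most $Cnm/H+o(nm)$ to the left side.

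Choose $x_Q\in Q$. Set $K_Q(v)=A_c(x_Q,x_Q+v)$ for $\|v\|_\infty\le L$, and $K_Q(v)=0$ otherwise. Theorem 5.1 gives $A_c(x,x+v)=K_Q(v)+o(1)$ for $x\in Q$ and $\|v\|_\infty\le L$. In particular,

$$\sum_Q|Q|\,\|K_Q\|_2^2\le\|A_c\|^2+o(nm).$$

By Proposition 5.2, a unit step of $v$ within this range changes $K_Q(v)$ by $o(1)$. We may therefore replace vertices by unit squares and apply (9) to each $V_i\cap Q$. The contribution of $Q$ is at most

$$\sqrt\kappa\,\|K_Q\|_2\sum_i|V_i\cap Q|^{3/2}+o(|Q|^2)\le\sqrt{\kappa|Q|}\,\|K_Q\|_2\Big(\sum_i|V_i\cap Q|^2\Big)^{1/2}+o(|Q|^2).$$

Sum over $Q$ by Cauchy–Schwarz, using $\sum_{Q,i}|V_i\cap Q|^2\le\min(\|A\|^2,nL^2)$. Letting $H$ grow proves (10).

Completing the square now gives $\|A-A_c\|^2\ge(1-\kappa)\|A\|^2-o(nm)$. Since $\|A\|^2=2P(M)\ge nm$, this is the first assertion.

Averaging (10) over the ensemble gives $\|A_c\|^2\le(\kappa+o(1))\,\mathbb E\|A'\|^2$. Substituting this back into (10) yields

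$$\langle A,A_c\rangle\le(\kappa+o(1))\big(P(M)+\mathbb EP(M')\big).$$

The second assertion follows from $\mathbb E\,d(A,A')=P(M)+\mathbb EP(M')-\langle A,A_c\rangle$. ∎

**Proof of Corollary 5.4.** We have

$$2d_2(A,A_c)=\|A_c\|^2+\sum_i\sum_{x,y\in V_i}\big(1-2A_c(x,y)\big).$$

The sum has at most $Hnm$ terms. Unmatched districts and noninterior vertices $x$ account for $o(nm)$ of them. By Theorem 5.1, every other term changes by $o(1)$ under its translation. Equation (2) transfers the conclusion to medoid costs. ∎

**Proof of Proposition 4.1.** Write $Z_k(\gamma)$ to show the exponent. The constants in this proof do not depend on $\gamma$.

For bounded $j$, we have $Z_j(2)\le n^{3j}\tau(V)$, because every forest arises by deleting edges from a spanning tree. For larger $j\le k$, Lemma 3 gives $Z_j(2)\le C(n/j)^2Z_{j-1}(2)$. Hence

$$Z_k(2)\le\tau(V)\,n^CC^km^{2k}.$$

For a lower bound, choose $k$ disjoint squares with $(1-o(1))m$ vertices each. Put a one-vertex spine in the first, which has weight $\tau(V)$. In each other square, insert a spine by Lemma 1.

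Fix $\eta>0$. Require the first walk to traverse, from end to end, a narrow corridor that sweeps the square in closely spaced rows. The spacing is a fixed small multiple of $\sqrt m$, depending on $\eta$. By (W1), this has mass at least $c(\eta)m^2$.

The loop erasure also traverses the corridor. If the spacing is small enough, (W3) shows that each further mark contributes mass at least $(1-\eta)m$ from walks confined to the square. Thus

$$Z_k(\gamma)\ge\tau(V)\big(c(\eta)(1-\eta)^{\gamma-2}m^\gamma\big)^{k-1}.$$

Jensen's inequality gives

$$\mathbb E\,\frac1k\sum_i\log\frac m{|V_i|}\le\frac1{(\gamma-2)k}\log\frac{m^{(\gamma-2)k}Z_k(2)}{Z_k(\gamma)}\le\frac{C(\eta)}{\gamma-2}+\log\frac1{1-\eta}+o(1).$$

The quantity inside the expectation is the relative entropy of the uniform distribution on districts with respect to their population shares. Choose $\eta$ small and then $\gamma$ large. Pinsker's inequality completes the proof. ∎
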